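# How Much Feedback Can a Predictive Surrogate Remove? A Square-Root Law for Training Noisy Quantum Processors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A predictive surrogate allows a variational algorithm to be pre-trained offline, with no feedback between optimizer and processor. Existing guarantees, however, concern prediction rather than training. We determine how much feedback a surrogate can remove from $S$ steps of gradient descent on an unknown processor with $d$ noisy rotations. For large $d$ and a budget of $d^{\Theta(\Lambda)}$ shots, the optimal number of rounds of processor access is $1+\Theta(\sqrt{S/\Lambda}\,S^{\Theta(1/\Lambda)})$. A degree-$\Lambda$ surrogate, refitted along the optimization path, attains this value, and no protocol does better. Polynomially many shots therefore shorten the loop almost quadratically, whereas removing it costs $d^{\Theta(S)}$ shots. We also construct processors that have no barren plateau, admit a surrogate with exponentially small error, and are trained by gradient descent from a random start, yet need exponentially many shots to pre-train.

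## I. Introduction

Quantum processors are shared machines that execute jobs in batches. A variational quantum eigensolver (VQE) suits them poorly, since each gradient step must wait for the previous batch. Liao et al. [1] proposed to collect one dataset, fit a classical *predictive surrogate* to the noisy energy landscape, and minimize the surrogate instead. On a superconducting device, this pre-training outperformed a 100-step VQE with 0.023% of its measurements.

Surrogates with provable guarantees are of two kinds. Global surrogates [1–3] are accurate on average over the angles, but an optimizer seeks atypical angles. Local surrogates [4–6] are accurate on a patch, but an optimizer may leave the patch. Neither guarantee says how often training must return to the processor. This leads to the question:

<p align="center"><i>How many rounds of feedback can a predictive surrogate remove, and at what cost in shots?</i></p>

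We show that the answer is a square-root law. The first half is an algorithm. Noise makes a degree-$\Lambda$ surrogate accurate on a whole Euclidean ball, whose radius grows as $\sqrt\Lambda$ and does not shrink with the number of angles. Because the energy is bounded, $S$ gradient steps travel only a distance of order $\sqrt S$. A few balls therefore cover the path.

The second half is a matching lower bound for every choice of training angles and every kind of post-processing. Standard lower bounds in optimization hide information behind exactly flat regions, which a circuit landscape cannot have. We instead construct processors on which each stage of training reveals the next only through a signal of size $d^{-\Omega(\Lambda)}$.

## II. Main results

### A. Problem setup

We consider a processor with $d$ independently tunable angles,

$$\tilde{\mathcal U}(\boldsymbol x)=\mathcal V_{d+1}\circ\bigcirc_{l=1}^{d}\big(\mathcal N_P\circ\mathcal R_Z(x_l)\circ\mathcal V_l\big),\qquad f(\boldsymbol x)=\operatorname{Tr}\big(O\,\tilde{\mathcal U}(\boldsymbol x)[\rho_0]\big).$$

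The state $\rho_0$ and the fixed channels $\mathcal V_l$ are arbitrary and unknown, and $\|O\|_\infty\le1$. This includes the noisy Clifford layers of Ref. [1]. The single-qubit Pauli channel $\mathcal N_P$ satisfies $p_X+p_Y+p_Z\le1/2$. We put $p=\min\{p_X,p_Y\}$ and assume

$$\gamma:=2(p+p_Z)\in(0,1/2].$$

A *shot* at $\boldsymbol x$ returns a number in $[-1,1]$ with mean $f(\boldsymbol x)$. A *round* is a batch of shots whose angles depend only on earlier rounds. After its last round, a protocol outputs angles $\hat{\boldsymbol x}$. Pre-training is the one-round case.

The benchmark is gradient descent with finite precision. An *$(S,\tau)$-run* is any sequence

$$\boldsymbol x^{(t+1)}=\boldsymbol x^{(t)}-\eta\,\boldsymbol g^{(t)},\qquad \|\boldsymbol g^{(t)}-\nabla f(\boldsymbol x^{(t)})\|\le\tau/\sqrt\gamma,\qquad 0\le t<S.$$

Vector norms are Euclidean. The step size $\eta=\gamma/6$ is stable on every processor in the class (Lemma 2). A conventional VQE produces a run in $S$ rounds with polynomially many shots.

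### B. Predictive surrogate $h_{\mathsf{loc}}$

The surrogate is built around a center $\boldsymbol c$ in two steps. First, one round of parameter-shift measurements [7] gives estimates $\hat a_{\boldsymbol\alpha}$ of all derivatives $\partial^{\boldsymbol\alpha}f(\boldsymbol c)$ of order at most $\Lambda$. Second, the learner forms

$$h_{\mathsf{loc}}(\boldsymbol c+\boldsymbol v)=\sum_{|\boldsymbol\alpha|\le\Lambda}\hat a_{\boldsymbol\alpha}\,\frac{\boldsymbol v^{\boldsymbol\alpha}}{\boldsymbol\alpha!}.$$

The first center is $\boldsymbol x^{(0)}$. Gradient descent runs classically on $h_{\mathsf{loc}}$ until the iterate is farther from $\boldsymbol c$ than

$$R=\sqrt{\gamma\Lambda}\;\tau^{1/\Lambda}/115.\tag{1}$$

That iterate becomes the next center.

**Theorem 1 (Informal).** *On every processor, this protocol produces an $(S,\tau)$-run in $1+O(\sqrt{S/\Lambda}\,\tau^{-1/\Lambda})$ rounds of $\tilde O(d^{O(\Lambda)}\tau^{-2})$ shots each.*

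The formal statement and proof are in SM B. The number of rounds does not depend on the qubit count, the depth or the noise rate. Since the output is itself a run, it inherits any convergence guarantee that holds for finite-precision gradient descent on the given landscape.

### C. Optimality of the square-root law

A protocol might try to reach a low energy without following the gradient. In general this does not help.

**Theorem 2 (Informal).** *Let $d$ be at least a fixed power of $S/\gamma$. Any protocol that uses $d^\Lambda$ shots and, on every processor, comes within $1/20$ of the energy guaranteed by $(S,S^{-2})$-runs needs $\Omega(\sqrt{S/\Lambda}\,S^{\Omega(1/\Lambda)})$ rounds.*

The formal statement and proof are in SM C. With $\tau=S^{-2}$ and $S$ large, the two theorems give the following costs.

| Rounds $r$ | Shots necessary and sufficient |
|---|---|
| $S^{1/2+\epsilon}$, small fixed $\epsilon$ | $d^{\Theta(1/\epsilon)}$ |
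| $\sqrt S$ | $d^{\Theta(\log S/\log\log S)}$ |
| at most $\sqrt{S/\log S}$ | $d^{\Theta(S/r^2)}$ |
| $1$ (pre-training) | $d^{\Theta(S)}$ |

**Remark.** The hard processors output one qubit in the state $(\mathbb I+f(\boldsymbol x)Z)/2$, with $O=Z$. The lower bound thus also covers classical shadows and joint measurements on many outputs.

### D. Applications to pre-training

Theorem 2 uses a prescribed starting point. Feedback remains necessary with a random start, even when prediction is almost perfect.

**Theorem 3 (Informal).** *At any fixed noise rate, there are processors with the following properties.*

1. *The gradient at a random point is not exponentially small, and $O(d)$ gradient steps from that point reach energy at most $-0.9$.*
2. *A surrogate using the features of Ref. [1], at constant truncation order, has prediction error $e^{-\Omega(d)}$.*
3. *Pre-training needs $e^{\Omega(d)}$ shots to reach expected energy below $-0.1$.*

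SM D proves this, together with a version for $r$ rounds. Hence a guarantee for pre-training cannot follow from small prediction error, trainability and the absence of a barren plateau, even taken together.

This is consistent with the experiment of Ref. [1]. In its ideal one-layer Ising ansatz, each Hamiltonian term depends on at most five angles, so a surrogate of constant order represents the landscape everywhere.

## III. Discussion and outlook

Surrogates can compress a training loop almost quadratically at polynomial cost, and in general no further. The proofs also explain why: on an unknown noisy processor, $d^\Lambda$ shots allow a learner to see a distance of about $\sqrt{\gamma\Lambda}$ ahead.

The results have three limits. The upper and lower bounds have different constants in the exponents. The lower bounds are worst-case statements about an unknown device. Finally, the hard processors end with a fixed non-Clifford channel. This channel can be traded for a non-local observable, but the trade-off for Clifford layouts with local Hamiltonians remains open.

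## SM A. Preliminary

### 1. Derivatives and complex angles

The function $f$ is a trigonometric polynomial of degree at most one in each angle. So are its derivatives, and every such function obeys

$$\partial_if(\boldsymbol x)=\tfrac12\big[f(\boldsymbol x+\tfrac\pi2\boldsymbol e_i)-f(\boldsymbol x-\tfrac\pi2\boldsymbol e_i)\big].\tag{A1}$$

By iteration, each $\partial^{\boldsymbol\alpha}f(\boldsymbol x)$ is the mean of a $[-1,1]$-valued variable that costs one shot. We extend $f$ to $\mathbb C^d$ through $\mathcal R_Z(z)[A]=e^{-\mathrm izZ/2}Ae^{\mathrm izZ/2}$.

**Lemma 1.** *For real $\boldsymbol x,\boldsymbol y$, we have $|f(\boldsymbol x+\mathrm i\boldsymbol y)|\le e^{\|\boldsymbol y\|^2/\gamma}$.*

*Proof.* Channels contract the trace norm. It suffices to show that $\mathcal N_P\circ\mathcal R_Z(\mathrm iy)$ expands it by at most $e^{y^2/\gamma}$.

Let $\Delta[A]=(A+ZAZ)/2$. We can write $\mathcal N_P[A]=(1-\gamma)\mathcal N'[A]+2p_Z\Delta[A]+2pX\Delta[A]X$ with $\mathcal N'$ a Pauli channel. Since $\Delta\circ\mathcal R_Z(z)=\Delta$, the image of $A$ has trace norm at most

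$$(1-\gamma)\|e^{yZ/2}Ae^{-yZ/2}\|_1+\gamma\|\Delta[A]\|_1.\tag{A2}$$

By convexity take $A=|\phi\rangle\langle\psi|$ with unit vectors. Let $a,b$ be their $Z$-expectations and $s=(a-b)/2$. The two norms in (A2) are bounded by

$$\sqrt{(\cosh y+a\sinh y)(\cosh y-b\sinh y)}\le\cosh y+s\sinh y,$$

$$\tfrac12\textstyle\sum_\pm\sqrt{(1\pm a)(1\pm b)}\le\sqrt{1-s^2}\le1-s^2/2.$$

Maximizing over $s$ bounds (A2) by $\cosh y+\sinh^2y/(2\gamma)$, which is at most $1+y^2/\gamma$ for $|y|\le1$. For $|y|>1$, (A2) is at most $e^{|y|}\le e^{y^2/\gamma}$. ∎

Lemma 1 is a complex-angle form of the standard quantum limit of noisy metrology [8].

### 2. Literature review

**Learning-based surrogates.** References [1–3] bound the average prediction error and demonstrate pre-training empirically. References [4–6] build surrogates on patches, and Taylor surrogates obtained from circuit queries appear in Ref. [4]. Cerezo et al. [9] argue that an initial data-collection phase can replace the hybrid loop for many models without barren plateaus. Theorem 3 shows that this fails in general when the processor is unknown.

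**Model-based training.** Alternating between a local model and new measurements is the idea behind model gradient descent [10] and quantum analytic descent [11]. Our protocol is of this type. Its new ingredients are the radius (1) and the resulting bound on rounds. Harrow and Napp [12] prove black-box lower bounds for variational algorithms, counting queries rather than rounds.

**Classical optimization.** Balkanski, Rubinstein and Singer [13] separate learning from optimization with samples for set functions. Finding an $\epsilon$-stationary point with exact derivatives of order $\Lambda$ takes $\Theta(\epsilon^{-1-1/\Lambda})$ queries [14,15]. For $S=\epsilon^{-2}$ and fixed $\Lambda$, this has the same form as our law, and it is the closest earlier result.

Our lower bounds borrow the chains of hidden directions of Refs. [15,16]. The hard functions there are not analytic, so they cannot be circuit landscapes. In Theorem 2 the usable order is set by the shot budget, with no restriction on the protocol. Hiding a direction through vanishing low-order terms is familiar from statistical-query lower bounds [17].

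## SM B. Round complexity of $h_{\mathsf{loc}}$ (Proof of Theorem 1)

**Theorem (Formal statement of Theorem 1).** *Let $d,S\ge2$, $\Lambda\ge1$ and $\tau\le S^{-1/2}$. With probability at least $1-\delta$, the protocol produces an $(S,\tau)$-run from any given starting point in at most*

$$1+141\sqrt{S/\Lambda}\;\tau^{-1/\Lambda}$$

*rounds. Each round uses $d^{O(\Lambda)}\tau^{-2}\log(S/\delta)$ shots, and each step uses $d^{O(\Lambda)}$ arithmetic operations.*

The proof rests on two lemmas.

**Lemma 2 (Length of a run).** *We have $\|\nabla^2f\|\le1/\eta$. If $\tau\le S^{-1/2}$, every $(S,\tau)$-run satisfies $\sum_t\|\boldsymbol x^{(t+1)}-\boldsymbol x^{(t)}\|^2\le9\eta$, and so has length at most $3\sqrt{\eta S}$.*

**Lemma 3 (Radius of the surrogate).** *If every $\hat a_{\boldsymbol\alpha}$ has error at most $\nu=\frac\tau2(e\sqrt d)^{-\Lambda}$, then $\|\nabla h_{\mathsf{loc}}-\nabla f\|\le\tau/\sqrt\gamma$ throughout the ball of radius $R$ about $\boldsymbol c$.*

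*Proof of Theorem 1.* There are at most $S$ centers, each with at most $(d+1)^\Lambda$ coefficients. By Hoeffding's inequality, $\lceil2\nu^{-2}\ln(2S(d+1)^\Lambda/\delta)\rceil$ shots per coefficient make all errors at most $\nu$ with probability $1-\delta$. By Lemma 3 the iterates then form a run. Consecutive centers are more than $R$ apart, so Lemma 2 bounds their number by $1+3\sqrt{\eta S}/R$. ∎

### 1. Energy dissipation (Proof of Lemma 2)

For a real unit vector $\boldsymbol v$, apply Cauchy's estimate to $z\mapsto f(\boldsymbol x+z\boldsymbol v)$ on $|z|=\sqrt\gamma$. Lemma 1 bounds the second derivative by $2e/\gamma\le1/\eta$. Therefore

$$f(\boldsymbol x^{(t+1)})-f(\boldsymbol x^{(t)})\le-\eta\langle\nabla f(\boldsymbol x^{(t)}),\boldsymbol g^{(t)}\rangle+\tfrac\eta2\|\boldsymbol g^{(t)}\|^2\le-\tfrac\eta4\|\boldsymbol g^{(t)}\|^2+\eta\tau^2/\gamma.$$

Summing and using $|f|\le1$ gives $\eta\sum_t\|\boldsymbol g^{(t)}\|^2\le8+\frac23S\tau^2\le9$. The length bound follows from Cauchy–Schwarz. ∎

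### 2. Truncation and estimation errors (Proof of Lemma 3)

Fix $\|\boldsymbol v\|\le R$ and a unit vector $\boldsymbol w$. Put $\phi(z)=\boldsymbol w\cdot\nabla f(\boldsymbol c+z\boldsymbol v)$. Cauchy's estimate in direction $\boldsymbol w$, with radius $\sqrt\gamma$, gives

$$|\phi(z)|\le\gamma^{-1/2}\exp\big(2+2|z|^2R^2/\gamma\big).$$

On the circle $|z|=\varrho:=81\tau^{-1/\Lambda}$ this is at most $\gamma^{-1/2}e^{2+\Lambda}$. The exact Taylor polynomial of $f$ reproduces the terms of $\phi$ of order below $\Lambda$. At $z=1$ the remaining terms total at most $2e^2(e/\varrho)^\Lambda/\sqrt\gamma\le\tau/(2\sqrt\gamma)$.

The coefficient errors change the gradient by at most

$$\sqrt d\,\nu\sum_{k<\Lambda}\|\boldsymbol v\|_1^k/k!\le\nu\,d^{\Lambda/2}e^{\|\boldsymbol v\|}\le\tau/2.\qquad∎$$

## SM C. Lower bound on the number of rounds (Proof of Theorem 2)

**Theorem (Formal statement of Theorem 2).** *There are absolute constants $c,C>0$ with the following property. Let $S\ge2$ and $\Lambda,r\ge1$ be integers with $r\le c\sqrt{S/\Lambda}\,S^{c/\Lambda}$, and let $d\ge(S/\gamma)^C$. Then there is a family of processors, with landscapes $f_{\boldsymbol u}$, such that:*

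1. *every $(S,S^{-2})$-run from $\boldsymbol 0$ ends with $f_{\boldsymbol u}\le-0.39$;*
2. *for uniformly random $\boldsymbol u$, every protocol with $r$ rounds and at most $d^\Lambda$ shots has $\mathbb Ef_{\boldsymbol u}(\hat{\boldsymbol x})\ge-0.33$.*

### 1. Processors with hidden signs

This subsection is also used in SM D. Take pure dephasing with $p_Z=\gamma/2$. Prepare $N$ qubits in $|+\rangle$ and apply $k_0=\lfloor1/\gamma\rfloor$ rotations to each. Here $N=Km$ is the largest multiple of a parameter $K$ with $Nk_0\le d$. Leftover rotations act on a discarded qubit.

From now on $x_i$ denotes the sum of the angles on qubit $i$. Since $(1-\gamma)^{k_0}\ge1/4$, additional fixed dephasing gives this qubit the Bloch vector $\frac14(\cos x_i,\sin x_i,0)$. In these variables, by Lemma 2, an $(S,S^{-2})$-run satisfies

$$\boldsymbol x^{(t+1)}=\boldsymbol x^{(t)}-\eta'\nabla f(\boldsymbol x^{(t)})+\boldsymbol\xi^{(t)},\qquad \|\boldsymbol\xi^{(t)}\|\le S^{-2},\qquad\sum_t\|\boldsymbol x^{(t+1)}-\boldsymbol x^{(t)}\|^2\le\tfrac32,\tag{C1}$$

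where $\eta'=k_0\eta\in[\frac1{12},\frac16]$. In particular, it stays within $2\sqrt S$ of its start.

Split the qubits into blocks $B_1,\dots,B_K$ of size $m$. The final channel measures them and outputs a sign with mean $f_{\boldsymbol u}(\boldsymbol x)$, stored in the $Z$ basis. It depends on hidden signs $\boldsymbol u\in\{\pm1\}^N$. We write $\odot$ for the entrywise product.

**Lemma 4 (One block per round).** *Let $f_{\boldsymbol u,j}$ take values in $[-1,1]$ and depend only on the first $j$ blocks of $\boldsymbol u$. Suppose that, for every $\boldsymbol x$, every $j$ and every value of the first $j-1$ blocks, the average of $|f_{\boldsymbol u}(\boldsymbol x)-f_{\boldsymbol u,j}(\boldsymbol x)|$ over the other blocks is at most $\zeta$. Then every protocol with $r<K$ rounds and $n$ shots satisfies*

$$\mathbb Ef_{\boldsymbol u}(\hat{\boldsymbol x})\ge\inf_{\boldsymbol u,\boldsymbol x}f_{\boldsymbol u,r+1}(\boldsymbol x)-(n+1)\zeta.$$

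*Proof.* Consider an ideal experiment that answers round $j$ with signs of mean $f_{\boldsymbol u,j}$. In it, the angles of round $j$ are independent of blocks $j,\dots,K$. Coupling the real and ideal experiments shot by shot, they differ with probability at most $n\zeta/2$. This changes $\mathbb Ef_{\boldsymbol u}(\hat{\boldsymbol x})$ by at most $n\zeta$. The ideal output is independent of blocks $r+1,\dots,K$, so the hypothesis applies to it with $j=r+1$. ∎

### 2. Construction of the landscape

**Parameters.** We fix a large constant $K_0$, then small constants $c_1$ and $c$, then a large $C$. Let $\ell=18\Lambda+1$, and let $K$ be the largest multiple of 20 with

$$K\le c_1(S/\ell)^{\frac12+\frac1{12\ell}}.$$

The hypothesis on $r$ gives $K\ge K_0r$. Hence $r+1\le K/10$ and $K,\ell\le S$. Put

$$W=(K/K_0)^{1/6},\qquad a=\arcsin W^{-1/\ell},\qquad \varepsilon=(4\ell m)^{-1/2}.$$

Note that $a^{-2}\le W$. The symbol $P$ denotes any quantity bounded by a fixed power of $S$, independently of $C$.

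**A chain of stages.** Define

$$\Psi(\theta)=W\sin^\ell\theta,\qquad D(\theta)=a^{-2}\sin^2\frac{2a-\theta}4,\qquad E_j=(1-2\Psi_j)^2+\Psi_{j-1}^2D_j,$$

where $\Psi_j=\Psi(\theta_j)$, $D_j=D(\theta_j)$ and $\Psi_0=1/2$. The first term of $E_j$ rewards completing stage $j$. The second pushes $\theta_j$ forward once stage $j-1$ is complete.

For a finite sum $g(\boldsymbol\theta)=\sum_{\boldsymbol k}g_{\boldsymbol k}e^{\mathrm i\boldsymbol k\cdot\boldsymbol\theta}$ with real frequencies, let $\|g\|_*=\sum_{\boldsymbol k}|g_{\boldsymbol k}|e^{\|\boldsymbol k\|^2/8\ell}$. This norm is multiplicative on functions of disjoint variables. If $\omega$ is a standard Gaussian and $s\le2\ell$, the binomial expansion gives

$$\|\sin^s\theta\|_*=\mathbb E\cosh^s\!\big(\omega/(2\sqrt\ell)\big)\le\mathbb Ee^{\omega^2/4}=\sqrt2.$$

Also $\|D\|_*\le1.01W$. Thus $y_j:=(1+E_j)/K$ has $\|y_j\|_*\le15W^3/K$, and

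$$\sum_{j\text{ even}}\|y_j\|_*^2\le\frac{113}{K_0},\qquad\sum_{j\text{ odd}}\|y_j\|_*^2\le\frac{113}{K_0}.\tag{C2}$$

**Combining the stages.** For real numbers $s_i$ with $v=\sum s_i^2$, telescoping gives

$$\Big|\prod(1+\mathrm is_i)\Big|\le e^{v/2},\qquad\Big|\prod(1+\mathrm is_i)-e^{\mathrm i\sum s_i}\Big|\le\tfrac v2e^{v/2}.\tag{C3}$$

Define the real multilinear polynomial $G(\boldsymbol y)=\mathbb E_\omega\prod_j(1+\mathrm i\omega y_j)$. On the ball $\|\boldsymbol y\|^2\le1/2$, (C3) shows that $|G|\le\sqrt2$ and that the first and second partial derivatives of $G$ are $O(1)$. With $s=\sum y_j$, it also gives

$$G=e^{-s^2/2}+O(\|\boldsymbol y\|^2),\qquad\partial_jG=-se^{-s^2/2}+O(\|\boldsymbol y\|).\tag{C4}$$

The target landscape is

$$\varphi(\boldsymbol\theta)=-\tfrac14\big[G\big((y_j)_{j\text{ even}}\big)+G\big((y_j)_{j\text{ odd}}\big)\big].$$

By (C2), the errors in (C4) are as small as we wish when $K_0$ is large.

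**Lemma 5 (Realization).** *There is a real multilinear polynomial $F$ on $\mathbb R^N$, symmetric within each block, such that:*

*(a) $|F|\le1$ on $[-1,1]^N$.*

*(b) For $j\ge1$, every monomial that involves a block after $B_j$ has degree at least $\ell$ in $B_j\cup\dots\cup B_K$.*

*(c) Let $\boldsymbol b\in[-1,1]^N$ and $\theta_j=\varepsilon\sum_{i\in B_j}b_i$. Then, for $i\in B_j$,*

$$|F(\boldsymbol b)-\varphi(\boldsymbol\theta)|\le P\frac{\|\boldsymbol b\|^2}m,\qquad|\varepsilon^{-1}\partial_iF(\boldsymbol b)-\partial_j\varphi(\boldsymbol\theta)|\le P\Big(\frac{\|\boldsymbol b\|^2}m+\frac1{\sqrt m}\Big).$$

**The final channel.** Put each qubit in a test set $T$ independently with probability $1/2$, afresh in every shot. Measure the test qubits in the $X$ basis, with outcomes $\alpha_i$, and the others in the $Y$ basis, with outcomes $\beta_i$. Set the unmeasured $\alpha_i$ and $\beta_i$ to zero. Output a sign with mean

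$$\chi\,F(\boldsymbol u\odot\boldsymbol\beta),\qquad\chi=\mathbf 1\Big[\sum_i\alpha_i\ge N/8-N^{2/3}\Big].$$

Let $f_{\boldsymbol u,j}$ be the landscape obtained by replacing $F$ with $F_j$, in which all blocks after $B_j$ are set to zero.

The test rejects queries that move too many angles. With $V(\boldsymbol x)=\sum_i(1-\cos x_i)$, we have $\mathbb E\sum\alpha_i=(N-V)/8$. Hoeffding's inequality gives

$$V\le4N^{2/3}\Rightarrow\Pr[\chi=0]\le e^{-N^{1/3}/8},\qquad V\ge16N^{2/3}\Rightarrow\Pr[\chi=1]\le e^{-N^{1/3}/2}.\tag{C5}$$

**Lemma 6 (Descent).** *Every run (C1) from $\boldsymbol 0$ ends with $f_{\boldsymbol u}\le-0.39$.*

**Lemma 7 (Hiding).** *The hypothesis of Lemma 4 holds with $\zeta=2N^{-\ell/8}$. Moreover, $f_{\boldsymbol u,r+1}\ge-0.325$ everywhere.*

*Proof of Theorem 2.* Part 1 is Lemma 6. Since $N\ge\sqrt d$, we have $(d^\Lambda+1)\zeta\le4d^{-1/8}\le0.005$. Lemmas 4 and 7 then give part 2. ∎

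### 3. A bounded multilinear realization (Proof of Lemma 5)

For $g=\sum_{\boldsymbol k}g_{\boldsymbol k}e^{\mathrm i\boldsymbol k\cdot\boldsymbol\theta}$, define

$$\hat g(\boldsymbol b)=\sum_{\boldsymbol k}g_{\boldsymbol k}\prod_j\prod_{i\in B_j}(1+\mathrm ik_j\varepsilon b_i),$$

and set $F=\hat\varphi$. The map $g\mapsto\hat g$ is linear, preserves realness, and is multiplicative on functions of disjoint variables. The $y_j$ of one parity have disjoint variables, so $F$ is obtained from the formula for $\varphi$ by replacing each $y_j$ with $\hat y_j$.

(a) By (C3), $|\hat y_j|\le\|y_j\|_*$ on the cube. Now use (C2) and $|G|\le\sqrt2$.

(b) A monomial with $n_j$ variables from each block $B_j$ has coefficient $\varepsilon^{|\boldsymbol n|}\partial^{\boldsymbol n}\varphi(\boldsymbol 0)$. It therefore suffices to examine the Taylor series of $\varphi$. A term involving $\theta_l$ with $l>j$ contains a nonconstant monomial of $E_l$ or $E_{l+1}$. Every such monomial is divisible by $\theta_{l-1}^\ell$, $\theta_l^\ell$ or $\theta_{l+1}^\ell$.

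(c) The frequencies of $y_l$ have norm at most $3\ell$, so (C3) gives $|\hat y_l(\boldsymbol b)-y_l(\boldsymbol\theta)|\le P\|\boldsymbol b\|^2/m$. For $i\in B_j$, the function $\varepsilon^{-1}\partial_i\hat y_l$ equals $\widehat{\partial_jy_l}$ evaluated with $b_i=0$. The same estimate applies to it, and setting $b_i=0$ moves $\theta_j$ by at most $\varepsilon$. The chain rule and the derivative bounds on $G$ complete the proof. ∎

### 4. Gradient descent traverses the chain (Proof of Lemma 6)

*Reduced dynamics.* Along the run $\|\boldsymbol x\|\le2\sqrt S$, so $V\le2S$. By (C5) and (A1), $f_{\boldsymbol u}$ and its first partial derivatives are within $e^{-N^{1/3}/8}$ of those of $F(\boldsymbol u\odot\frac18\sin\boldsymbol x)$.

Put $\theta_j=\frac\varepsilon8\sum_{i\in B_j}u_ix_i$. Replacing $x_i$ by $\sin x_i$ changes this by $O(\varepsilon S)$, and $\sum_{i\in B_j}\cos x_i=m-O(S)$. Lemma 5(c) and (C1) therefore give, for large $C$,

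$$\theta_j^{(t+1)}=\theta_j^{(t)}-\kappa\,\partial_j\varphi(\boldsymbol\theta^{(t)})+\mathrm{err},\qquad\kappa=\frac{\eta'}{256\ell},\qquad|\mathrm{err}|\le\frac1{S^2\sqrt\ell}.$$

They also give $f_{\boldsymbol u}(\boldsymbol x)=\varphi(\boldsymbol\theta)+O(P/\sqrt m)$.

*The forces.* On $[-a,a]$, the function $\Psi$ increases from $-1$ to $1$, and

$$\Psi'\le\sqrt\ell\,W,\qquad0\le D\le\tfrac9{16},\qquad\tfrac1{30a}\le-D'\le\tfrac1{2a}.$$

Where $\Psi\in[0.7,0.8]$, we have $\cos^2\theta\ge1-\Psi^{2/\ell}\ge2(1-\Psi)/\ell$. Hence $\Psi'=\ell\Psi\cot\theta\ge0.76/a$ there.

Let $\mathcal Q$ be the region where every $\theta_j\in[-a,a]$ and $\Psi_j\in[-0.05,0.8]$. In $\mathcal Q$ we have $0\le E_j\le1.6$, so both sums $s$ in (C4) lie in $[0.5,1.3]$. Consequently

$$-\partial_j\varphi=w_j\big[4(1-2\Psi_j)\Psi_j'+\Psi_{j-1}^2|D_j'|\big]-2w_{j+1}\Psi_j\Psi_j'D_{j+1},$$

with weights satisfying $4Kw_j\in[0.4,0.7]$. The last term is absent for $j=K$. Substituting the bounds above yields

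$$\Psi_j\le0.3\ \Rightarrow\ -\partial_j\varphi\ge\frac{\Psi_{j-1}^2}{300Ka},\qquad\qquad\Psi_j\ge0.7\ \Rightarrow\ -\partial_j\varphi<0.\tag{C6}$$

*Invariance.* Measure displacements of $\theta_j$ in units of $1/(\sqrt\ell W)$, so that they bound the changes in $\Psi_j$. A step from $\mathcal Q$ has size $O(W^2/K)+W/S^2$, and all errors together have size at most $W/S$. For large $K_0$, both are below $0.01$.

Apply (C6) from the last crossing of a given level onward. By induction, $\Psi_j$ never exceeds $0.72$, and it never falls more than $0.02$ below any level in $[0,0.3]$ that it has reached. In particular, the run stays in $\mathcal Q$.

*Duration.* Once $\Psi_{j-1}$ has reached $0.3$, (C6) gives $\theta_j$ a drift of $\Omega(1/(\ell Ka))$ per step until $\Psi_j$ reaches $0.3$. The distance to cover, including errors, is at most $3a$. All $K$ stages therefore finish within

$$O(\ell K^2a^2)=O\big(\ell K^{2-1/(3\ell)}\big)\le S$$

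steps, provided $c_1$ is small.

At the end, every $\Psi_j\in[0.28,0.72]$. Then $\theta_j>0$ and $D_j\le1/4$, so $E_j\le1/3$. Both sums $s$ are at most $2/3$. Since $\frac12e^{-2/9}>0.4$, (C4) gives $f_{\boldsymbol u}\le-0.39$. ∎

### 5. Later blocks remain hidden (Proof of Lemma 7)

If $V(\boldsymbol x)\ge16N^{2/3}$, both claims follow from (C5). Otherwise put $\mu_i=\frac14\sin x_i\,\mathbf 1[i\notin T]$. Then $\|\boldsymbol\mu\|^2\le V/8\le2N^{2/3}$, so $\|\boldsymbol\mu\|^2/m\le N^{-1/4}$.

Condition on $T$, on $\boldsymbol\alpha$, and on the outcomes in the first $j-1$ blocks. Their distribution does not depend on $\boldsymbol u$. Now $F-F_j$ is a multilinear polynomial $H=\sum_AH_A\prod_{i\in A}b_i$ in the remaining blocks, and its conditional mean is $H(\boldsymbol u\odot\boldsymbol\mu)$.

By Lemma 5, $H$ is symmetric within blocks and has no term of degree below $\ell$. Since $|H|\le2$, Parseval's identity gives $\sum_AH_A^2\le4$. Group the sets $A$ by their sizes in each block and apply Maclaurin's inequality:

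$$\mathbb E_{\boldsymbol u}H(\boldsymbol u\odot\boldsymbol\mu)^2=\sum_AH_A^2\prod_{i\in A}\mu_i^2\le\sum_AH_A^2\Big(\frac{\|\boldsymbol\mu\|^2}m\Big)^{|A|}\le4N^{-\ell/4}.$$

Cauchy–Schwarz and averaging over the conditioning prove the first claim.

For the second, note that $E_l\ge0$ everywhere, and $E_l\ge1$ when $\theta_l=0$. If $\theta_l=0$ for all $l>K/10$, both sums $s$ are therefore at least $0.95$. Since $\frac12e^{-0.95^2/2}<0.319$, (C4) and Lemma 5(c) give $F_{r+1}(\boldsymbol u\odot\boldsymbol\mu)\ge-0.325$ for every $T$. Finally, $f_{\boldsymbol u,r+1}(\boldsymbol x)=\mathbb E[\chi F_{r+1}(\boldsymbol u\odot\boldsymbol\mu)]$ with $\chi\in\{0,1\}$. ∎

## SM D. Separation from a random start (Proof of Theorem 3)

**Theorem (Formal statement of Theorem 3).** *There are absolute constants $c,C>0$ with the following property. If $r\ge1$, $S\ge Cr^2\ln(2r)$ and $\gamma d\ge CrS$, there is a family of processors such that:*

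1. *for each $\boldsymbol u$, with probability at least $0.99$ over a uniform start, $\|\nabla f_{\boldsymbol u}\|^2\ge c/S$ there, and every $(S,S^{-2})$-run ends with $f_{\boldsymbol u}\le-0.9$;*
2. *each $f_{\boldsymbol u}$ is within mean-square error $e^{-cS/r^2}$, under uniform angles, of a combination of trigonometric monomials involving at most $1/\gamma$ angles each;*
3. *for uniformly random $\boldsymbol u$, every protocol with $r$ rounds and at most $e^{cS/r^2}$ shots has $\mathbb Ef_{\boldsymbol u}(\hat{\boldsymbol x})\ge-0.1$.*

The informal statement is the case $r=1$, $S=\lfloor\gamma d/C\rfloor$.

*Proof.* Use SM C.1 with $K=20(r+1)$, and let $M=c_2\sqrt S/K$ for a small constant $c_2$. For large $C$, we have $m\ge400S$, and $M^2/\ln K$ is as large as we wish. Measure every qubit in the $Y$ basis, with outcomes $\beta_i$, and put

$$\Sigma_j=\frac1{\sqrt m}\sum_{i\in B_j}u_i\beta_i,\qquad\sigma_j=\mathbb E\Sigma_j=\frac1{4\sqrt m}\sum_{i\in B_j}u_i\sin x_i,\qquad\Sigma_0=\sigma_0=+\infty.$$

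Output a sign with mean

$$F=-\frac1K\sum_{j=1}^K\mathbf 1[\Sigma_{j-1}\ge M]\;\operatorname{clip}_{[0,1]}\Big(\frac{\Sigma_j+4M}{8M}\Big).$$

Hoeffding's inequality gives $\Pr[|\Sigma_j-\sigma_j|\ge s]\le2e^{-s^2/2}$.

*Part 1.* Since $F$ is nonincreasing in each $u_i\beta_i$, we have $-\partial_if_{\boldsymbol u}=\frac14w_iu_i\cos x_i$ with $w_i\ge0$. Suppose $\sigma_{j-1}\ge2M$ and $|\sigma_j|\le3.7M$. Then, with probability at least $1/2$, the $j$th indicator is on and $|\Sigma_j|\le4M-2$. Hence

$$w_i\ge\frac1{16KM\sqrt m}\qquad(i\in B_j).\tag{D1}$$

With probability at least $0.99$, the start has $|\sigma_j|\le M$ and $\sum_{i\in B_j}\cos^2x_i\ge0.45m$ for all $j$. The gradient bound then follows from (D1) with $j=1$. Along the run, each of these sums changes by at most $2\sqrt{Sm}\le0.1m$.

By (C1) and Taylor's theorem, a step changes $\sigma_j$ by

$$\frac{\eta'}{16\sqrt m}\sum_{i\in B_j}w_i\cos^2x_i\ge0,$$

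plus errors whose absolute values total at most $1$ over the run. Once $\sigma_{j-1}$ has reached $3.7M$, (D1) therefore gives $\sigma_j$ a drift of $\Omega(1/(KM))$ until it does the same. All stages finish within $O(K^2M^2)\le S$ steps.

At the end, each $\sigma_j\ge3.6M$, so each $\Sigma_j\ge3.5M$ with probability at least $0.99$. Thus $f_{\boldsymbol u}\le-0.98\cdot\frac{15}{16}<-0.9$.

*Part 2.* For uniform angles, $\boldsymbol\beta$ is uniform. Outside an event of probability at most $2Ke^{-M^2/2}$, all $|\Sigma_j|<M$, and $F$ equals $F_{\rm lin}=-(\Sigma_1+4M)/(8KM)$. The fourth moment of $F-F_{\rm lin}$ is $O(1)$. Jensen's inequality and Cauchy–Schwarz give

$$\mathbb E_{\boldsymbol x}\Big(f_{\boldsymbol u}+\frac{\sigma_1+4M}{8KM}\Big)^2=O\big(\sqrt K\,e^{-M^2/4}\big).$$

Each term of $\sigma_1$ involves $k_0\le1/\gamma$ of the original angles.

*Part 3.* Define $f_{\boldsymbol u,j}$ by keeping the first $j$ terms of $F$. The other terms vanish unless $\Sigma_l\ge M$ for some $l\ge j$. For any $\boldsymbol x$, random signs on $B_l$ make the products $u_i\beta_i$ uniform, so Lemma 4 applies with $\zeta=Ke^{-M^2/2}$. Since $f_{\boldsymbol u,r+1}\ge-(r+1)/K=-0.05$, every protocol with at most $e^{M^2/4}$ shots has expected energy at least $-0.1$. ∎

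## References

[1] W.-Y. Liao, Y. Du, X. Wang, T.-C. Tian, Y. Luo, B. Du, D. Tao, and H.-L. Huang, Demonstration of efficient predictive surrogates for large-scale quantum processors, arXiv:2507.17470.

[2] Y. Du, M.-H. Hsieh, and D. Tao, Efficient learning for linear properties of bounded-gate quantum circuits, arXiv:2408.12199.

[3] X. Wang, Y. Du, and D. Tao, Learnable yet not simulable: a quantum resource theory of learning models, arXiv:2608.02325.

[4] L. Simon, H. Eble, H.-H. Kowalski, and M. Radons, Interpolating parametrized quantum circuits using blackbox queries, arXiv:2310.04396.

[5] S. Lerch et al., Efficient quantum-enhanced classical simulation for patches of quantum landscapes, arXiv:2411.19896.

[6] S. R. Nair and C. Ferrie, Local tensor-train surrogates for quantum learning models, arXiv:2604.25631.

[7] M. Schuld et al., Evaluating analytic gradients on quantum hardware, Phys. Rev. A 99, 032331 (2019).

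[8] R. Demkowicz-Dobrzański, J. Kołodyński, and M. Guţă, The elusive Heisenberg limit in quantum-enhanced metrology, Nat. Commun. 3, 1063 (2012).

[9] M. Cerezo et al., Does provable absence of barren plateaus imply classical simulability?, arXiv:2312.09121.

[10] K. J. Sung et al., Using models to improve optimizers for variational quantum algorithms, Quantum Sci. Technol. 5, 044008 (2020).

[11] B. Koczor and S. C. Benjamin, Quantum analytic descent, Phys. Rev. Research 4, 023017 (2022).

[12] A. W. Harrow and J. C. Napp, Low-depth gradient measurements can improve convergence in variational hybrid quantum-classical algorithms, Phys. Rev. Lett. 126, 140502 (2021).

[13] E. Balkanski, A. Rubinstein, and Y. Singer, The limitations of optimization from samples, STOC (2017).

[14] E. G. Birgin et al., Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models, Math. Program. 163, 359 (2017).

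[15] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, Lower bounds for finding stationary points I, Math. Program. 184, 71 (2020).

[16] A. Nemirovski, On parallel complexity of nonsmooth convex optimization, J. Complexity 10, 451 (1994).

[17] I. Diakonikolas, D. M. Kane, and A. Stewart, Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures, FOCS (2017).
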